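# The Exponential Worst-Case Price of the Right to Decline in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Democratic federated learning (FL) lets clients decline any round and return later. Convergence bounds in such settings contain a non-vanishing error, which is commonly explained by a drift towards a re-weighted objective. This suggests a modest goal: approach the minimizer of *some* weighted objective in which at least $s$ of the $n$ clients have non-negligible weight and none has a majority.**

In this paper, we determine the worst-case cost of this goal up to a constant factor. Suppose that at least $K\ge s$ clients attend each round, and that local objectives are smooth and strongly convex with condition number $\kappa$. We prove that reaching distance $\varepsilon$, below a small constant, takes
$$\Theta\!\left(\frac{\binom ns}{\binom Ks}\sqrt\kappa\,\ln\frac1\varepsilon\right)$$
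rounds, provided that $\sqrt\kappa\ln(1/\varepsilon)$ exceeds a constant times $n^9$, that $\kappa\ge6$, and that the dimension is a sufficiently large polynomial in $\kappa/\varepsilon$. A randomly drawn committee attains the bound. The lower bound allows unlimited local computation, arbitrary messages of polynomial length, and advance knowledge of attendance. In particular, with 99% of the clients present in every round, representing any 1% of them can take $2^{\Omega(n)}$ rounds, on problems that full participation solves in polynomially many.

## I. Introduction

In conventional federated learning (FL) [1], a selected client is expected to train. Su, Li and Li [2] proposed *democratic FL*, in which a client may accept or decline each invitation, and the server may accept or decline each volunteer. They asked how much of this flexibility convergence can tolerate. Their bound contains a term $\mathcal O(\sigma_G^2)$, governed by data heterogeneity, that does not decrease with the number of rounds. They attribute it to unbalanced client contributions.

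For the uniformly weighted objective, such a term is unavoidable [3]: a client that never attends cannot be learned from. However, this leaves the original question open. *First*, a federation that respects refusals need not serve those who refuse. *Second*, under stationary participation, biased algorithms are known to converge for a re-weighted objective [4], [5]. *Third*, a democratic server has rights of its own, and could use them to choose weights that are convenient to optimize.

In this paper, we ask whether a server can efficiently find the optimum of *any* weighting that represents many clients. We let it choose the weights after training, and we do not ask it to name them. When at least $K$ of $n$ clients attend each round and $s$ must be represented, the answer is governed by
$$\rho=\binom ns\Big/\binom Ks\ \ge\ \exp\!\left(\frac{s(n-K)}{n}\right). \tag{1}$$
Write $T=\sqrt\kappa\ln(1/\varepsilon)$ for the order of the number of rounds that accelerated gradient descent uses under full participation. Our contributions, for smooth and strongly convex objectives, are as follows.

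- We prove that every protocol needs $\Omega(\rho T)$ rounds in the worst case. This holds when $T\ge Cn^9$, $\kappa\ge6$, $\varepsilon$ is below an absolute constant, and the dimension is at least $(\kappa/\varepsilon)^C\log(2B)$ for messages of $B$ bits. The attendance schedule is public and balanced: each client attends a fraction $K/n\pm1/n$ of the rounds.
- We give a matching algorithm. It draws one committee at random, declines everybody else, and succeeds with probability $2/3$ in $\mathcal O(\rho T)$ rounds on every fixed schedule.
- We locate the cost in the right to *return*. On fixed schedules where departures are permanent, $\mathcal O((1+\ln\rho)T)$ rounds suffice in expectation.

## II. Preliminaries and Related Work

Most work on free participation keeps the global objective fixed. Anarchic FL [3] proves an $\Omega(\sigma_G^2)$ error floor, and Su *et al.* [6] find the minimax floor under adversarial dropouts. Liu *et al.* [7] let the server wait for any $K$ clients, and bound the error under a redundancy assumption. Exact convergence is obtained when absences are suitably bounded [8], or under conditions on availability over sliding windows [9]. Tyurin [10] gives tight time complexities for arbitrary computation dynamics, again for a fixed objective. These lower bounds do not constrain a server that may drop absent clients from its objective.

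The closest formulation is due to Su and Vaidya [11], [12]. They ask for a minimizer of a convex combination of local objectives with many weights bounded away from zero, and give algorithms for scalar models under crash and Byzantine faults. Our notion of representation is adapted from theirs. Our absences are transient, as in the model of Santoro and Widmayer [13], and we study the number of rounds in high dimension.

Several ingredients of our proof have a history. We use a weighted version of Nesterov's chain quadratic [14], whose links Arjevani and Shamir [15] divided among machines. Flattening a link near zero, so that nearly orthogonal directions do not interfere, follows Woodworth and Srebro [16]. Lemma 2 is a variant of the pointer chasing bound of Nisan and Wigderson [17], and round elimination has been applied to linear programming in [18]. The randomly labelled trees of Lemma 1 resemble Schulman's tree codes [19].

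## III. Representative Federated Learning

Throughout, $2\le s\le K\le n$ and $[n]=\{1,\dots,n\}$. Client $k$ holds an objective $f_k:\mathbb R^d\to\mathbb R$.

**Client-Server Interaction.** A *schedule* is a sequence $A_1,\dots,A_R\subseteq[n]$ with $|A_r|\ge K$. The set $A_r$ contains the clients willing to attend round $r$, and is revealed at the start of that round. Unless stated otherwise, the schedule is fixed before training.

In round $r$, the members of $A_r$ each write $B$ bits on a public board, in increasing order of index. A message may be any function of the writer's entire objective, the board, the attendance so far, and shared randomness. The output $\hat w$ is a function of the board, the attendance and the randomness. We call this a *protocol*. It covers client selection, rejection of updates, variable local epochs, stale updates and server memory.

**Representative Models.** For a probability vector $p$ on $[n]$, let $F_p=\sum_kp_kf_k$, and let $w_p$ be its minimizer. We call $p$ *$s$-representative* if no entry exceeds $1/2$ and at least $s$ entries are at least $1/n^2$. A model is *$(s,\varepsilon)$-representative* if it lies within distance $\varepsilon$ of $w_p$ for some such $p$.

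This is a weak requirement. It admits every $p$ with $\max_kp_k\le1/s$, since the $s$-th largest entry is then at least $1/(sn)$. In particular, it admits uniform weights on any coalition of $s$ or more clients.

**Algorithm Summary.** Algorithm 1 picks a random round and draws a committee from those attending it. It then takes an accelerated gradient step whenever the whole committee is present. A client only has to return its gradient at the point it receives.

> **Algorithm 1** Random committee: server-side algorithm.
>
> **Require:** the parameters $s,K$; the horizon $R$; the number of steps $T_0$.
>
> 1. Draw $r_0$ uniformly from $[R]$, and decline all requests before round $r_0$.
> 2. Draw $S$ uniformly from the $s$-subsets of the $K$ lowest-indexed clients in $A_{r_0}$.
> 3. Initialize restarted accelerated gradient descent at the origin.
> 4. For $r=r_0,\dots,R$, invite $S$ and decline all other clients. If $S\subseteq A_r$ and fewer than $T_0$ steps have been taken, take one step with the average gradient of $S$.
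> 5. Return the current iterate.

**Key Differences from Related Work.** Algorithm 1 looks wasteful. A server could assemble one gradient over several rounds, move its progress from one coalition to a similar one, or adjust fractional weights to attendance. A lower bound for one fixed objective cannot exclude these options. We need a single schedule and a single instance that are hard for a continuum of objectives at once.

## IV. Representative FL: Convergence Analysis

We work under the following assumptions, with exact gradients.

**Assumption 1** (Smoothness and Strong Convexity)**.** *Each $f_k$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, with $\kappa=L/\mu$.*

**Assumption 2** (Bounded Heterogeneity)**.** *$\|\nabla f_k(w)-\nabla f_j(w)\|\le L$ for all $j,k,w$.*

**Assumption 3** (Bounded Initial Distance)**.** *$\|w_p\|\le1$ for every $s$-representative $p$.*

The lower bound has four ingredients. Lemma 1 gives a schedule that obstructs every coalition through a small number of long absences. Lemma 2 shows that such absences hide the end of a chain of pointers. Lemma 3 is used to make an optimum reveal that end. Lemma 4 lets the weights themselves select a chain tailored to their coalition. Lemma 5 combines the ingredients into convex objectives. All constants hidden in $\mathcal O(\cdot)$ are absolute.

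For $S\subseteq[n]$, a *gap* of $S$ is an interval of rounds that some member of $S$ misses entirely.

**Lemma 1.** *For every $R\ge12n^3$, there is a schedule with $|A_r|=K$ for all $r$ and with the following properties.*

1. *Each client attends between $R(K-1)/n$ and $R(K+1)/n$ rounds.*
2. *For every $s$-set $S$, the rounds can be partitioned into at most $72n^5$ gaps of $S$ and at most $3R/\rho+36n^3$ single rounds.*

*Proof.* Let $D=n-K$. For $0\le j\le D$, let $q_j=\binom{n-s}j/\binom nj$ be the probability that a random $j$-set avoids a given $s$-set. Then $q_D=1/\rho$. Let $\nu_j$ be the largest power of two not exceeding $1/q_j$. The ratio $b_j=\nu_j/\nu_{j-1}$ is a positive integer, and $b_j\le2q_{j-1}/q_j\le2n$.

Take $G=12n^3$ ordered trees of depth $D$, in which each node at depth $j-1$ has $b_j$ children. Every node carries a set of absent clients. A root carries the empty set. Each child independently adds one uniformly random new client to its parent's set. Order the $G\nu_D$ leaves from left to right, and let the absentees of round $r$ be those of leaf $\lceil rG\nu_D/R\rceil$.

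Fix $S$, and call a node *live* if its set avoids $S$. Let $Z_j$ count the live nodes at depth $j$, and put $\zeta_j=G\nu_jq_j\in(G/2,G]$. Then $Z_0=\zeta_0$. Given the previous levels, $Z_j$ is binomial with mean $Z_{j-1}\zeta_j/\zeta_{j-1}$. If $Z_{j-1}\le(1+1/n)^{j-1}\zeta_{j-1}$, the Chernoff bound shows that $Z_j>(1+1/n)^j\zeta_j$ has conditional probability at most
$$\exp\!\big(-\zeta_j/(3n^2)\big)\le e^{-2n}.$$
Hence $Z_j\le3\zeta_j$ for all $S$ and $j$, except with probability at most $n2^ne^{-2n}$.

The attendance of a client has mean $RK/n$. It is a sum of $G$ independent variables in $[0,2R/G]$, one for each tree. By Hoeffding's inequality, property 1 fails with probability at most $2ne^{-6n}$. The two failure probabilities sum to less than one, so we can fix an outcome that avoids both.

The rounds below a non-live node with a live parent form a gap of $S$, if there are any. The number of such nodes is at most $\sum_jb_jZ_{j-1}\le n\cdot2n\cdot3G=72n^5$. All remaining rounds belong to live leaves, and their number is at most
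$$3\zeta_D\left(\frac R{G\nu_D}+1\right)\le\frac{3R}\rho+36n^3.\qquad\square$$

**Lemma 2.** *Let $\pi_j:[N]^{j-1}\to[N]$, for $j\in[M]$, be independent uniformly random tables, and define $\xi_j=\pi_j(\xi_1,\dots,\xi_{j-1})$. Suppose that $\pi_j$ is known only to the clients in $H_j$, where $H_j\cap H_{j+1}=\emptyset$.*

*Consider a deterministic protocol with a fixed order of writers and $B_{\rm tot}$ bits in total. Suppose that its messages split into $m\le M$ consecutive, possibly empty blocks, with no member of $H_j$ writing in block $j$. Then any list of at most $U$ elements computed from the board contains $\xi_m$ with probability at most*
$$U/N+m\sqrt{B_{\rm tot}/N}.$$

*Proof.* Let $\Pi_j$ be the board after block $j$. Consider the law of $\xi_j$ given $\Pi_j$ and all tables except $\pi_j$. Let $\Delta_j$ be its expected total variation distance from uniform. Block 1 does not depend on $\pi_1$, so $\Delta_1=0$.

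For $j<m$, let $Z$ consist of all tables except $\pi_j$ and $\pi_{j+1}$, and let $W=(\Pi_j,Z)$. No client knows both omitted tables. For fixed $Z$, the pairs $(\pi_j,\pi_{j+1})$ that produce a given board therefore form a product set. Thus the two tables are independent given $W$. In particular, the law of $\xi_j$ given $W$ has expected distance $\Delta_j$ from uniform.

For $i\in[N]$, put $X_i=\pi_{j+1}(\xi_1,\dots,\xi_{j-1},i)$. Given $Z$, these variables are independent and uniform, so their mutual information with the board satisfies
$$\sum_i I(X_i;\Pi_j\mid Z)\le I(X_1,\dots,X_N;\Pi_j\mid Z)\le B_{\rm tot}.$$
Let $e(W,i)\in[0,1]$ be the distance from uniform of the law of $X_i$ given $W$. The inequalities of Pinsker and Jensen give $N^{-1}\sum_i\mathbb E\,e(W,i)\le\sqrt{B_{\rm tot}/N}$.

Block $j+1$ is a function of $(W,\pi_j)$, since none of its writers knows $\pi_{j+1}$. Also, $\xi_{j+1}=X_{\xi_j}$. Conditional independence now yields
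$$\Delta_{j+1}=\mathbb E\,e(W,\xi_j)\le\Delta_j+\sqrt{B_{\rm tot}/N}.$$
Finally, the list is determined by $\Pi_m$, so it contains $\xi_m$ with probability at most $U/N+\Delta_m$. $\square$

**Lemma 3.** *Let $0<\tau\le1$, $\ell=\lceil1/\tau\rceil\le M$, $c_1,\dots,c_M\in(0,1]$, and $I_0\ge0$. Put $\Omega_j=\sum_{i\le j}1/c_i$. There are numbers $u_0\ge\dots\ge u_M\ge0$ such that, with $I_j=c_j(u_{j-1}-u_j)$ for $j\in[M]$ and $I_{M+1}=0$,*
$$\tau^2u_j=I_j-I_{j+1}\qquad(0\le j\le M). \tag{2}$$
*They satisfy*
$$u_j\ge\frac{I_0}{2\tau}e^{-2\tau\Omega_j},\qquad\sum_ju_j^2\le\frac{I_0^2}{\tau^2}\left(\frac1\tau+\Omega_\ell\right). \tag{3}$$

*Proof.* Define
$$Y_M=\tau^2,\quad Y_{j-1}=\tau^2+\frac{c_jY_j}{c_j+Y_j},\quad u_0=\frac{I_0}{Y_0},\quad u_j=\frac{c_j\,u_{j-1}}{c_j+Y_j}.$$
Then $I_j=Y_ju_j$ and $I_{j+1}=(Y_j-\tau^2)u_j$, which gives (2).

If $Y_j\le\tau+\tau^2$, then $c_jY_j/(c_j+Y_j)\le Y_j/(1+Y_j)\le\tau$. By backward induction, $Y_j\le\tau+\tau^2\le2\tau$ for all $j$. The first bound in (3) follows from $c/(c+Y)\ge e^{-Y/c}$.

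Summing (2) gives $\sum_ju_j=I_0/\tau^2$, so $u_\ell\le I_0/\tau$ by monotonicity. Since $I_j\le I_0$, we also have $u_0\le u_\ell+I_0\Omega_\ell$. The second bound follows from $\sum_ju_j^2\le u_0\sum_ju_j$. $\square$

We next build the selector. Part of the model will be a vector $z\in\mathbb R^n$ whose optimal value is close to $p/2$. Define $2n$ linear forms, each of norm at most $8n^2$, by
$$\lambda_k(z)=6n^2z_k,\qquad\lambda_{n+k}(z)=20(z_1+\dots+z_k)\qquad(k\in[n]).$$
Let $\chi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This is a $C^2$ function with values in $[0,1]$, and it is positive for $t>0$.

A *label* is a pair $a=(b,\sigma)\in[4n]\times\{\pm1\}^{2n}$. With $t_b=1+(b-\frac12)/(4n)$, set
$$\varphi_a(z)=\prod_{i=1}^{2n}\chi\big(8n\,\sigma_i(\lambda_i(z)-t_b)\big).$$
The label is *active* at $z$ if $\varphi_a(z)>0$. Let $S_a=\{k\in[n]:\sigma_k=1\}$, and let $J_a$ be the least $k$ with $\sigma_{n+k}=1$. The label is *eligible* if $|S_a|\ge s$ and $J_a$ exists and is less than $n$. Its two *sides* are then $P_a=[J_a]$ and $P_a^c=[n]\setminus P_a$.

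**Lemma 4.** *At every $z$, at most $4n$ labels are active, and at least $2n$ have $\varphi_a(z)=1$. We have $\|\nabla\varphi_a\|=\mathcal O(n^4)$ and $\|\nabla^2\varphi_a\|=\mathcal O(n^8)$, and both derivatives vanish where $a$ is inactive.*

*Suppose that $p$ is $s$-representative and $\|z-p/2\|\le1/(16n^2)$. Then every active label $a$ is eligible, each $k\in S_a$ has $p_k\ge1/(6n^2)$, and both sides have weight at least $1/20$.*

*Proof.* For an active label, $\sigma_i$ is the sign of $\lambda_i(z)-t_b$. Each $b$ thus has at most one active label. The $4n$ open intervals of radius $1/(8n)$ around the $t_b$ are disjoint, so at least $2n$ of them contain no $\lambda_i(z)$. Each of these gives a label with $\varphi_a(z)=1$.

Each factor of $\varphi_a$ has first and second derivatives of norm $\mathcal O(n^3)$ and $\mathcal O(n^6)$. The product rule gives the stated bounds. If a factor is zero, then so are its first two derivatives, and hence so are those of the product.

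For the last claim, note that $|\lambda_i(z)-\lambda_i(p/2)|\le1/2$ and $1<t_b<2$. If $p_k\ge1/n^2$, then $\lambda_k(z)\ge5/2$, so $k\in S_a$. Thus $|S_a|\ge s$. If $k\in S_a$, then $3n^2p_k\ge1/2$.

The index $J_a$ exists because $\lambda_{2n}(z)>2$. By its definition, $p(P_a)\ge1/20$ and $p([J_a-1])\le1/4$. No weight exceeds $1/2$, so $p(P_a)\le3/4$. $\square$

We can now construct the hard instance. Let $\kappa\ge6$, $\varepsilon\le\varepsilon_0$, $T=\sqrt\kappa\ln(1/\varepsilon)\ge Cn^9$, and $R=\lfloor c\rho T\rfloor$. Fix the schedule of Lemma 1, and set
$$\tau=\sqrt{6/\kappa},\quad\ell=\lceil1/\tau\rceil,\quad\theta=\tau n^9,\quad\alpha=c_1e^{-\theta},\quad\gamma=\frac{\alpha\tau^{3/2}}{\sqrt n},\quad\Lambda=\frac1{\tau n^4}.$$
The absolute constants are chosen in this order: $c_1\le1$ small, $c$ small, $C$ large, and $\varepsilon_0\le1/e$ small. We take $cC\ge2$, which ensures $R\ge12n^3$. Since $\sqrt\theta e^{-\theta}\le1$, we have
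$$\gamma\le c_1\tau/n^5,\qquad\Lambda\ge1/\theta\ge e^{-\theta}. \tag{4}$$

**Holders.** For each eligible $a$, apply Lemma 1 to an $s$-subset of $S_a$. Divide the messages into consecutive blocks, each with a set of *holders*.

- A gap missed by client $k\in S_a$ is one block, with holder set $\{k\}$.
- A single round gives two blocks. The messages of $P_a$ have holder set $P_a^c$, and the messages of $P_a^c$ have holder set $P_a$.
- If two consecutive holder sets lie within the same side, insert between them an empty block held by the opposite side.

Let $m_a$ be the number of blocks. Append $\ell$ further holder sets, each being the side opposite to its predecessor. This gives $H_{a,1},\dots,H_{a,M_a}$, where $M_a=m_a+\ell$. Consecutive holder sets are disjoint, and no member of $H_{a,j}$ writes in block $j$. All but at most $72n^5$ holder sets are whole sides. Moreover,
$$M:=\max_aM_a=\mathcal O(n^5+R/\rho+1/\tau).$$

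Put $\bar\Omega=40M+864n^7$. Then $\tau\bar\Omega=\mathcal O(1+\theta+\tau R/\rho)$, while
$$\theta+\tau R/\rho\le(1/C+c)\,\tau T=(1/C+c)\sqrt6\ln(1/\varepsilon).$$
For small $c$ and large $C$, the quantity $\alpha e^{-2\tau\bar\Omega}$ is therefore at least an absolute constant times $\sqrt\varepsilon$. Choosing $\varepsilon_0$ small, and using (4), we obtain
$$\alpha e^{-2\tau\bar\Omega}\ge12\varepsilon,\qquad\varepsilon\le\min(1,\Lambda)/12. \tag{5}$$

**Vertices and Links.** Set
$$V=4n(M+1),\quad\eta=\left(\frac{\tau\varepsilon}{3V}\right)^2,\quad\delta=2\eta V,\quad N=RnB\left\lceil\frac{200\,n4^nV}{\varepsilon^2}\right\rceil^2.$$
For each eligible $a$ and each string $\xi$ over $[N]$ of length at most $M_a$, fix a public unit vector $v(a,\xi)\in\mathbb R^{d-n}$, called a *vertex*. We require $|\langle v,v'\rangle|\le\eta$ for distinct vertices.

By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $\mathcal O(\eta^{-2}(n+M\log N))$. We have $n\le T\le\kappa/\varepsilon$, $M=\mathcal O(T)$ and $\rho\le2^n$. Thus any $d\ge(\kappa/\varepsilon)^C\log(2B)$ suffices.

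For $j\in[M_a]$, give a table $\pi_{a,j}:[N]^{j-1}\to[N]$ to the clients in $H_{a,j}$. For each $\xi\in[N]^{j-1}$, these clients *hold the link* from $v(a,\xi)$ to $v(a,(\xi,\pi_{a,j}(\xi)))$. Following links from the empty string gives the *true path* $v_{a,0},\dots,v_{a,M_a}$. Its first vertex does not depend on the tables. No link joins a vertex on this path to one outside it.

**Objectives.** Define a closed convex set and the Moreau envelope of its distance function:
$$\mathcal C_k=\{y:\ |\langle v-v',y\rangle|\le\delta\text{ for every link }(v,v')\text{ held by }k\},$$
$$h_k(y)=\min_{y'}\Big\{\operatorname{dist}(y',\mathcal C_k)+\tfrac12\|y-y'\|^2\Big\}.$$
The function $h_k$ is convex and 1-Lipschitz, with a 1-Lipschitz gradient, however many links there are. Let
$$\beta(z)=\sum_{a\text{ eligible}}\varphi_a(z)\,v_{a,0},\qquad\omega(y)=\chi\big(2-\|y\|^2/\Lambda^2\big)\,y.$$
Note that $\omega(y)=y$ for $\|y\|\le\Lambda$. With $w=(z,y)$ and $e_k$ the $k$-th basis vector of $\mathbb R^n$, set
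$$f_k(z,y)=\tfrac12\|z-e_k/2\|^2+\tfrac{\tau^2}2\|y\|^2-\gamma\langle\beta(z),\omega(y)\rangle+h_k(y). \tag{6}$$
This objective depends only on the tables that client $k$ holds.

**Lemma 5.** *For every choice of tables, the objectives (6) satisfy Assumptions 1–3 with $L=3$ and $\mu=3/\kappa$. If $(\hat z,\hat y)$ is $(s,\varepsilon)$-representative, then $\|\hat y\|\le2$, and*
$$\langle v_{a,j},\hat y\rangle\ge\varepsilon/\sqrt V$$
*for some eligible $a$ and some $j>m_a$.*

*Proof.* *Step 1: regularity.* By Lemma 4, the norms of $\beta$, $D\beta$ and $D^2\beta$ are $\mathcal O(n)$, $\mathcal O(n^5)$ and $\mathcal O(n^9)$. Those of $\omega$, $D\omega$ and $D^2\omega$ are $\mathcal O(\Lambda)$, $\mathcal O(1)$ and $\mathcal O(1/\Lambda)$. By (4), the second derivative of $\gamma\langle\beta,\omega\rangle$ in a direction $(z',y')$ has absolute value
$$\gamma\,\mathcal O\!\left(n^9\Lambda\|z'\|^2+n^5\|z'\|\|y'\|+\frac n\Lambda\|y'\|^2\right)=\mathcal O(c_1)\left(\|z'\|^2+\tau^2\|y'\|^2\right).$$
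For small $c_1$, the Hessian of the first three terms of (6) therefore has its eigenvalues in $[\tau^2/2,3/2]$. Adding $h_k$ gives Assumption 1. Two clients' gradients differ by at most $1/\sqrt2$ in $z$ and by at most $2$ in $y$, which gives Assumption 2.

*Step 2: a candidate optimum.* Fix an $s$-representative $p$, and write $w_p=(z^*,y^*)$. Stationarity in $z$ gives
$$\|z^*-p/2\|=\mathcal O(\gamma n^5\Lambda)=\mathcal O(c_1/n^4)\le1/(16n^2).$$
Thus Lemma 4 applies at $z^*$. In the rest of this proof, $a$ ranges over the labels active at $z^*$. Their true paths have at most $V$ vertices in total.

For each $a$, apply Lemma 3 with $c_j=p(H_{a,j})/2$ and $I_0=\gamma\varphi_a(z^*)$, obtaining numbers $u_{a,j}$ and $I_{a,j}$. By Lemma 4, $1/c_j\le40$ for a side and $1/c_j\le12n^2$ for the holder of a gap. Hence $\Omega_j\le40j+864n^7\le\bar\Omega$. Define
$$y^\circ=\sum_{a,j}u_{a,j}v_{a,j}.$$
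By (3),
$$\|u\|^2\le4n\,\frac{\gamma^2}{\tau^2}\left(\frac{81}\tau+864n^7\right)=\mathcal O\big(c_1^2e^{-2\theta}(1+\theta)\big).$$
The Gram matrix of at most $V$ vertices has norm at most $1+\eta V\le2$. Since $\Lambda\ge1/\theta$, a small $c_1$ ensures
$$\|y^\circ\|\le\sqrt2\,\|u\|\le\min(1,\Lambda)/4. \tag{7}$$

*Step 3: the candidate is accurate.* Let
$$g_k=\sum_{(a,j):\,k\in H_{a,j}}\tfrac12(u_{a,j-1}-u_{a,j})(v_{a,j-1}-v_{a,j}).$$
The links of client $k$ are vertex-disjoint, because consecutive holder sets are disjoint. It follows that $\|g_k\|\le\sqrt2\|u\|\le1$. Also, $|\langle g_k,y\rangle|\le\delta V$ for all $y\in\mathcal C_k$.

Subtracting $g_k$ from $y^\circ$ replaces the two coefficients on each link in this sum by their average. Every other link held by $k$ has coefficient zero at both ends. The inner product of any vertex with $y^\circ-g_k$ differs from that vertex's coefficient by at most $\eta V$. Therefore $y^\circ-g_k\in\mathcal C_k$, which implies
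$$h_k(y^\circ)\le\tfrac12\|g_k\|^2,\qquad\langle g_k,y^\circ\rangle\ge\|g_k\|^2-\delta V.$$

For all $y$ and $y'$, we have
$$\operatorname{dist}(y',\mathcal C_k)\ge\langle g_k,y'\rangle-\delta V,\qquad\tfrac12\|y-y'\|^2\ge\langle g_k,y-y'\rangle-\tfrac12\|g_k\|^2.$$
Combining the last two displays gives
$$h_k(y)\ge h_k(y^\circ)+\langle g_k,y-y^\circ\rangle-2\delta V. \tag{8}$$

Next, $\sum_kp_kg_k=\sum_a\sum_{j\ge1}I_{a,j}(v_{a,j-1}-v_{a,j})$. Comparing coefficients with (2) yields the exact identity
$$\tau^2y^\circ+\sum_kp_kg_k=\gamma\beta(z^*). \tag{9}$$
If $\|y-y^\circ\|=\varepsilon$, then $\|y\|\le\Lambda$ by (5) and (7), so $\omega$ is the identity at $y$ and at $y^\circ$. From (8) and (9),
$$F_p(z^*,y)-F_p(z^*,y^\circ)\ge\frac{\tau^2\varepsilon^2}2-2\delta V=\left(\frac12-\frac49\right)\tau^2\varepsilon^2>0.$$
By convexity, $\|y^*-y^\circ\|\le\varepsilon$. In particular, $\|w_p\|\le\frac12+\frac1{64}+\frac14+\frac1{12}<1$, which is Assumption 3.

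*Step 4: the optimum reveals a path.* Choose $2n$ labels with $\varphi_a(z^*)=1$. Let $\mathcal T$ consist of the last $\ell$ vertices on each of their true paths, and put $\bar v=|\mathcal T|^{-1/2}\sum_{v\in\mathcal T}v$. Then $|\mathcal T|=2n\ell\le V$ and $\|\bar v\|\le2$. By (3) and (5),
$$\langle\bar v,y^\circ\rangle\ge\sqrt{2n\ell}\,\frac\gamma{2\tau}e^{-2\tau\bar\Omega}-\eta V^{3/2}\ge\frac\alpha2e^{-2\tau\bar\Omega}-\varepsilon\ge5\varepsilon.$$
If $(\hat z,\hat y)$ is within $\varepsilon$ of $w_p$, then $\|\hat y\|\le2$ and $\|\hat y-y^\circ\|\le2\varepsilon$. Hence $\langle\bar v,\hat y\rangle\ge\varepsilon$, and some $v\in\mathcal T$ satisfies $\langle v,\hat y\rangle\ge\varepsilon/\sqrt V$. $\square$

We are now ready to prove the main result.

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $2\le s\le K\le n$, $\kappa\ge6$, $0<\varepsilon\le\varepsilon_0$, and $\sqrt\kappa\ln(1/\varepsilon)\ge Cn^9$. There is a schedule of*
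$$R=\left\lfloor c\,\frac{\binom ns}{\binom Ks}\sqrt\kappa\,\ln\frac1\varepsilon\right\rfloor$$
*rounds, with exactly $K$ clients per round and every attendance rate within $1/n$ of $K/n$, for which the following holds.*

*Let $B\ge1$ and $d\ge(\kappa/\varepsilon)^C\log(2B)$. For every randomized protocol with $B$-bit messages, even one that knows the schedule, there are objectives on $\mathbb R^d$ satisfying Assumptions 1–3 on which its output is $(s,\varepsilon)$-representative with probability at most $1/3$.*

*Proof.* Use the objectives (6), with all tables independent and uniformly random. By averaging, it suffices to bound the success probability of a deterministic protocol.

Given the output $(\hat z,\hat y)$, list the vertices $v$ with $\langle v,\hat y\rangle\ge\varepsilon/\sqrt V$. Use the empty list if $\|\hat y\|>2$. If the list has $U$ members, applying the Cauchy–Schwarz inequality to their sum gives
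$$U^2\varepsilon^2/V\le4(U+U^2\eta).$$
Since $4\eta\le\varepsilon^2/(2V)$, we obtain $U\le8V/\varepsilon^2$.

For each eligible $a$, collect the $m_a$-th symbol of every listed vertex that has label $a$ and length at least $m_a$. By Lemma 5, success implies that, for some $a$, this collection contains the $m_a$-th symbol of the true path.

Fix $a$, and condition on the tables of all other labels. Lemma 2 applies to the blocks and holders of $a$, with $B_{\rm tot}\le RnB$. A union bound over at most $4n4^n$ labels bounds the success probability by
$$4n4^n\left(\frac{8V}{\varepsilon^2N}+M\sqrt{\frac{RnB}N}\right)\le\frac{32}{200}+\frac4{200}<\frac13.\qquad\square$$

The next theorem shows that this bound is attained.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $0<\varepsilon\le1/2$. Let $T_0=\lceil4\sqrt\kappa\rceil\lceil\log_2(2/\varepsilon)\rceil$. With messages of $\mathcal O(d(T_0+\log d))$ bits, an $(s,\varepsilon)$-representative model can be found as follows.*

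1. *On every fixed schedule, Algorithm 1 succeeds with probability at least $1-\rho T_0/R$.*
2. *Even if attendance adapts to the board, a deterministic protocol succeeds within $\lceil n\rho\rceil T_0$ rounds.*
3. *On every fixed schedule with $A_1\supseteq A_2\supseteq\cdots$, a randomized protocol succeeds within $(1+\ln\rho)T_0$ rounds in expectation.*

*Proof.* Let $p$ be uniform on a committee of size $s$. After $t$ steps from $w_0$, accelerated gradient descent has objective error at most $2L\|w_0-w_p\|^2/(t+1)^2$ [20, Theorem 4.4]. By strong convexity, $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $w_p$. Restarting at this interval reaches distance $\varepsilon/2$ in $T_0$ steps.

A gradient step of size $1/L$ is nonexpansive, and momentum enlarges the largest deviation so far by a factor of at most three. Gradient errors of norm $L\varepsilon3^{-T_0}/4$ therefore move the output by at most $\varepsilon/2$. The same recursion and Assumption 2 bound all local gradients by $\mathcal O(L3^{T_0})$. The stated message length thus suffices.

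For part 1, the pair $(r_0,S)$ is uniform over $R\binom Ks$ possibilities. The algorithm can fail only if $r_0$ is among the last $T_0-1$ rounds in which all of $S$ is present. There are at most $T_0\binom ns$ such pairs.

For part 2, draw $\lceil n\rho\rceil$ independent random $s$-sets. A fixed $K$-set contains none of them with probability at most $e^{-n}$. By a union bound, some such family has a member inside every $K$-set. Keep one optimizer for each member, and in each round advance one whose committee is present. Within the stated time, one optimizer completes $T_0$ steps.

For part 3, rank the clients uniformly at random. Use the $s$ highest-ranked clients still present, and restart whenever one of them leaves. Consider the departures one at a time, in a fixed order. When $i$ clients remain, the next to leave is on the committee with probability $s/i$. The expected number of restarts is at most
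$$\sum_{i=K+1}^n\frac si\le\sum_{i=K+1}^n\ln\frac i{i-s}=\ln\rho.$$
Each attempt lasts at most $T_0$ rounds. $\square$

The conditions of the two theorems on $B$ and $d$ are compatible: take $B=d^2$, with $d$ a sufficiently large polynomial in $\kappa/\varepsilon$. In the regime of Theorem 1, the minimax number of rounds over fixed schedules is therefore
$$\Theta\big(\rho\sqrt\kappa\ln(1/\varepsilon)\big).$$

This gives three insights into the worst case. First, balancing attendance does not restore efficient convergence, since the hard schedule is already balanced. Second, utility-based selection, stale updates and variable epochs improve on a random committee by at most a constant factor. Third, forbidding returns reduces the overhead from $\rho$ to at most $1+\ln\rho$. The server cannot obtain this reduction by rejecting returning clients, because Theorem 1 covers that policy too.

## V. Performance Comparisons

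Our comparisons are analytical. The table lists the slowdown relative to full participation, up to constants, in the regime of Theorem 1.

| Attendance $K$ | Represented clients $s$ | Slowdown $\rho$ |
|---|---|---|
| $n$ | any | $1$ |
| $n-1$ | $n-1$ | $n$ |
| any | $K$ | $\binom nK$ |
| $0.99n$ | $\mathcal O(\log n)$ | $n^{\mathcal O(1)}$ |
| $0.99n$ | $0.01n$ | $2^{\Theta(n)}$ |

Consider 99% attendance, accuracy $\varepsilon_0$, and $\kappa=C^2n^{18}$. By (1), a polynomial number of rounds can guarantee representation for only $\mathcal O(\log n)$ clients. The difficulty persists when the population is much larger than the condition number.

**Corollary 1.** *Let $m\ge200$ be a multiple of $100$, let $n$ be any multiple of $m$, and let $\kappa=C^2m^{18}$. Call $p$ admissible if $\max_kp_k\le100/n$. There is a schedule of at least $e^{m/10^4}$ rounds in which 99% of the clients attend each round and each client attends at least 98% of the rounds, with the following property.*

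*In dimension $m^{\mathcal O(1)}\log(2nB)$, every protocol has an instance on which it comes within $\varepsilon_0$ of some admissible $w_p$ with probability at most $1/3$. This instance satisfies Assumptions 1 and 2, and $\|w_p\|\le1$ for all admissible $p$.*

*Proof.* Apply Theorem 1 with $m$ clients, $K=0.99m$, $s=m/100$, $\varepsilon=\varepsilon_0$, and messages of $nB/m$ bits. Replace each client by $n/m$ consecutively indexed copies. The original clients can simulate any protocol for the copies. An admissible $p$ gives each group weight at most $1/s$, so the group weights are $s$-representative. Finally, $R\ge\rho\ge e^{m/10^4}$ by (1). $\square$

For these populations, 1% absence raises the cost from $\mathcal O(\sqrt\kappa)$ to at least $\exp(\Omega(\kappa^{1/18}))$ rounds. The factor $\rho$ also remains exact without strong convexity.

**Corollary 2.** *Consider convex objectives with $L$-Lipschitz gradients that satisfy Assumption 2, where $F_p$ has a minimizer in the unit ball for every $s$-representative $p$. Let $L/\varepsilon'\ge C'n^{18}$ for a sufficiently large constant $C'$. Let $d$ be a sufficiently large polynomial in $L/\varepsilon'$, and let $B=d^2$. Finding, with probability $2/3$, a model with $F_p(\hat w)-\min F_p\le\varepsilon'$ for some $s$-representative $p$ takes $\Theta(\rho\sqrt{L/\varepsilon'})$ rounds in the worst case.*

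*Proof.* For the upper bound, run Algorithm 1 without restarts, with $T_0=\mathcal O(\sqrt{L/\varepsilon'})$ and gradients rounded as in Theorem 2. For the lower bound, rescale the instance of Theorem 1 with $\varepsilon=\varepsilon_0$ and $\mu=2\varepsilon'/\varepsilon_0^2$. Objective error at most $\varepsilon'$ then implies distance at most $\varepsilon_0$. $\square$

The lower bound also applies to the stationarity criterion used in [2], [3], because $\|\nabla F_p(\hat w)\|\le\mu\varepsilon$ implies $\|\hat w-w_p\|\le\varepsilon$. We do not determine the optimal dependence on accuracy for non-convex objectives.

## VI. Concluding Remarks

In this paper, we determined the worst-case price of letting clients decline and return, when the server may choose which clients to represent. For smooth, strongly convex problems in the regime of Theorem 1, the price is $\binom ns/\binom Ks$ up to a constant factor. Even with complete freedom to re-weight the objective, it is exponential when constant fractions of the clients are absent and must be represented.

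The hard schedule uses nested absences on many time scales, and we make no claim that deployed systems behave this way. The threshold $n^9$ has not been optimized. It remains open to determine the complexity below this threshold, and to close the factor of $n$ between our bounds when attendance adapts to training.
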